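# On the Cost of Exact Search in Causal Discovery with Deterministic Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Under faithfulness, a causal graph of bounded in-degree can be learned up to Markov equivalence with polynomially many conditional independence tests. Deterministic relations break faithfulness, and the DGES method of Li et al. responds with an exact search over the deterministic cluster and its neighbors. We determine how far this exponential step can be reduced, for bounded in-degree and under the conditions of their identifiability theorem. Suppose that $c$ of the $d$ variables take part in deterministic relations. Given a conditional independence oracle, we recover the entire Markov equivalence class in time $2^c\,\mathrm{poly}(d)$, however many neighbors the cluster has. Conversely, under the randomized exponential time hypothesis, time $2^{\Omega(c)}$ is needed just to orient one identifiable edge between two noisy binary variables. This holds with three parents per variable, minimal deterministic clusters of size at most seven, and the edge at any fixed distance from the cluster. The orientation problem is in fact complete, under randomized reductions, for the class $\Theta_2^p$, which contains both NP and coNP. The hard instances use non-invertible relations among discrete variables with polynomially many values.

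## 1 Introduction

Causal discovery is often applied to data in which some columns are functions of others, such as totals, ratios and recoded categories. A variable becomes constant once the variables that determine it are given. The data then contain conditional independences that d-separation does not predict.

This matters for computation as well as for identification. For a faithful distribution of bounded in-degree, constraint-based search finds the Markov equivalence class (MEC) with polynomially many tests [2]. Sparse faithful models remain tractable even with latent variables [3]. Finding a smallest Bayesian network for an arbitrary distribution is NP-hard in the large-sample limit [4]. However, that reduction uses hidden variables, and it does not promise a unique optimum that explains the observed independences.

Exact search replaces faithfulness by the sparsest Markov representation (SMR) assumption [5, 6]. Its standard dynamic programs visit all $2^d$ subsets of the variables [7, 8].

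Several methods treat determinism directly [9–14]. The closest to this work is Determinism-aware Greedy Equivalent Search (DGES) by Li et al. [1]. It detects the minimal deterministic clusters, runs a greedy search on all variables, and then runs exact search on the deterministic variables and their neighbors. Their Theorem 3 gives conditions for identifying the edges that are not internal to the cluster. They list the cost of the last phase as a limitation, and suggest treating small clusters in parallel. This leaves open how much exact search their conditions require.

**Contributions.** We work under the conditions of [1, Theorem 3], with bounded in-degree. Firstly, we give an oracle algorithm whose exponential cost depends only on the number $c$ of variables in deterministic relations. It returns the whole MEC. By comparison, the cluster and its neighbors may include all variables even when $c=3$. Secondly, we show under the randomized exponential time hypothesis that the exponent is optimal up to a constant factor, even for one edge between two noisy variables. Thirdly, we determine the complexity of orienting that edge: it is $\Theta_2^p$-complete under randomized reductions.

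**Paper organization.** Section 2 states the assumptions and describes the source of the difficulty. Section 3 presents the algorithm, Section 4 the lower bounds, and Section 5 the limitations. All proofs are in Appendix A3.

## 2 Sparsest Graphs with Deterministic Relations

In this section, we fix the terminology and assumptions. We then explain informally how a deterministic cluster can decide the direction of a distant edge.

### 2.1 Setting and Assumptions

Let $\mathcal G$ be a DAG on a set $V$ of $d$ non-constant variables with distribution $\mathbb P$. There are no latent confounders. We write $\mathrm{PA}(v)$ for the parents of $v$. The CPDAG has the skeleton of $\mathcal G$, with an edge directed when all DAGs in the MEC agree on its direction.

**Terminologies.** Write $S\mapsto X$ if $X$ is almost surely a function of $S$, and let $\mathrm{cl}(S)=\{X:S\mapsto X\}$. A *minimal deterministic cluster* (MinDC) is a set $S\cup\{X\}$, where $X\notin S$ and $S$ is minimal with $S\mapsto X$. The *deterministic cluster* (DC) is the union $C$ of all MinDCs, and $c=|C|$. The *non-deterministic cluster* (NDC) is $N=V\setminus C$. The edges between $C$ and $N$ form the *bridge set* (BS).

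**Assumption 1 (Markov).** *Given its parents in $\mathcal G$, each variable is independent of its non-descendants.*

**Assumption 2 (SMR [5]).** *Every DAG that is Markov to $\mathbb P$ and has no more edges than $\mathcal G$ lies in the MEC of $\mathcal G$.*

**Assumption 3 (Non-deterministic Faithfulness [1, 10]).** *If $X\perp\!\!\!\perp Y\mid S$ for distinct $X,Y\notin\mathrm{cl}(S)$, then some subset of $\mathrm{cl}(S)$ d-separates $X$ and $Y$ in $\mathcal G$.*

**Assumption 4 (Small Parent Sets [1]).** *For every $v\in N$ and every MinDC $R$, fewer than $|R|-1$ members of $R$ are parents or undirected neighbors of $v$ in the CPDAG.*

**Remarks:** These are the conditions of [1, Theorem 3]. The detection routine in [1] also discards a MinDC that contains a smaller one. Our hard instances have the same DC, and satisfy Assumption 4, under either convention. They also satisfy the stronger form of Assumption 3 in which $\mathrm{cl}(S)$ itself d-separates $X$ and $Y$.

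### 2.2 Intuition: How a Cluster Orients a Distant Edge

Suppose three mutually dependent variables $K$ determine all other variables of a cluster. A further variable $t$ can then take $K$ as its parents, at a cost of three edges. If two earlier variables also determine $t$, it can take them instead and save one edge. When these two-variable relations form cycles, not all savings are available together, and choosing among them is a covering problem.

The choice is visible outside the cluster. If $t$ takes $K$ as its parents, then $K\cup\{t\}$ is complete and can be reordered to put $t$ first. A directed path of noisy variables can then enter the cluster at $t$ without extra edges. Otherwise it cannot. Joining two clusters by such a path turns one bit of the optimal cover into the direction of the path.

## 3 Exact Search on the Deterministic Cluster Alone

In this section, we assume a known bound $\Delta\ge1$ on the in-degree and an oracle for conditional independence between sets of variables. The oracle also decides $S\mapsto X$, which is the statement $X\perp\!\!\!\perp X\mid S$.

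The algorithm builds a causal order from the end. It removes NDC variables greedily and branches only over DC variables.

> **Algorithm 1**
>
> **Input:** the oracle and $\Delta$. **Output:** a DAG.
>
> 1. *(Detect the DC.)* Compute $C$ as in Section 3.1.
> 2. *(Remove noisy sinks.)* Peel $V$ as in Section 3.2.
> 3. *(Search over subsets of the DC.)* Compute the records of Section 3.3, and return the parent sets in the record of $\emptyset$.

### 3.1 Detecting the Deterministic Cluster

Start with $C=\emptyset$. Look for a variable $X$ and a set $A\subseteq C\setminus\{X\}$ such that

- the set $S=A\cup\big(V\setminus(C\cup\{X\})\big)$ determines $X$, and
- either $X\notin C$ or $A$ does not determine $X$.

Shrink $S$ to a minimal set $S_0$ that determines $X$, and add $S_0\cup\{X\}$ to $C$. Repeat until no such pair exists.

### 3.2 Removing Noisy Sinks

Call a set *free* if each of its subsets $S$ satisfies $\mathrm{cl}(S)=S$. A *minimal separator* of $a$ and $b$ is an inclusion-minimal set $S\subseteq V\setminus\{a,b\}$ with $a\perp\!\!\!\perp b\mid S$.

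**Definition 1 (Witness).** *Let $v\in U\cap N$. A witness for $v$ in $U$ is a free set $M\subseteq U\setminus\{v\}$ with $|M|\le\Delta$ such that:*

- *(W1) $v\perp\!\!\!\perp U\setminus(M\cup\{v\})\mid M$.*
- *(W2) For all $a\in M$ and $S\subseteq M\setminus\{a\}$, the variables $v$ and $a$ are dependent given $S$.*
- *(W3) No minimal separator $S\subseteq M\cup\{v\}$ of two members of $M$ contains $v$.*
- *(W4) If $w\in U\setminus(M\cup\{v\})$ and $S\subseteq M$ is a minimal separator of $v$ and $w$, then $w\perp\!\!\!\perp y\mid S$ for every $y\in M\setminus S$.*

To *peel* $U$, repeatedly pick an NDC variable that has a witness in the current set, assign the witness as its parents, and delete the variable. Stop when no such variable remains.

### 3.3 Searching over Subsets

We keep at most one *record* for each $A\subseteq C$. It consists of a remaining set $U$ with $U\cap C=A$ and the parent sets assigned to $V\setminus U$. The record of $C$ is obtained by peeling $V$.

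Process the other sets $A$ in decreasing size. For each $z\in C\setminus A$ such that $A\cup\{z\}$ has a record, with remaining set $U$, form a candidate as follows.

1. Find a smallest $M\subseteq U\setminus\{z\}$ with $|M|\le\Delta$ and $z\perp\!\!\!\perp U\setminus(M\cup\{z\})\mid M$. Skip $z$ if there is none.
2. Assign $M$ as the parents of $z$, delete $z$, and peel.

Keep the candidate with the fewest remaining variables, breaking ties by the fewest assigned edges.

**Theorem 1 (Upper Bound).** *Suppose Assumptions 1–4 hold and $\mathcal G$ has in-degree at most $\Delta$. Then Algorithm 1 returns a DAG in the MEC of $\mathcal G$, using $2^c d^{O(\Delta)}$ time and oracle queries.*

**Remarks:** The proof is in Appendix A3.1. Its main point is that a wrong sequence of DC deletions never frees an NDC variable that the correct sequence keeps. For this reason one record per subset suffices, although different branches may leave different NDC variables behind.

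## 4 Lower Bounds

In this section, we show that exponential dependence on $c$ persists for a much smaller task. To remove all statistical difficulty, the learner receives the exact distribution.

**Definition 2 (The Arrow Problem).** *The input is a table listing the outcomes of a finitely supported distribution $\mathbb P$ with their rational probabilities, together with two NDC variables. It is promised that some DAG satisfies Assumptions 1–4 with $\mathbb P$, and that its CPDAG has a directed edge between the two variables. The task is to output the direction.*

The answer is unique by Assumption 2. Every oracle query can be answered from the table in polynomial time, so Theorem 1 applies.

The class $\Theta_2^p$ consists of the problems solvable in polynomial time with logarithmically many queries to an NP oracle. The *randomized exponential time hypothesis* (rETH) says that, for some $\delta>0$, no bounded-error randomized algorithm solves 3-SAT on $n$ variables in time $O(2^{\delta n})$.

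**Theorem 2 (Hardness of One Arrow).** *Fix $r\ge1$. Restrict the arrow problem to instances in which the in-degree is at most three, every MinDC has between three and seven variables, the NDC is a path of $2r$ binary variables, and both queried variables are at distance $r$ from the DC.*

*i. The restricted problem is $\Theta_2^p$-hard under randomized polynomial-time many-one reductions. The unrestricted problem can be solved in $\Theta_2^p$.*

*ii. Under rETH, there is $\gamma>0$ such that no bounded-error randomized algorithm solves the restricted problem in time $2^{\gamma c}$ times a polynomial in the input size.*

**Corollary 3.** *The restricted problem has no randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$. Its answers have no polynomial-size certificates checkable in polynomial time unless the polynomial hierarchy collapses.*

**Remarks:** The proofs are in Appendix A3.2. The bounds remain true if the learner is given all MinDCs and the skeleton of the BS and NDC, since the reduction can supply them. They apply equally to the direction of a bridge edge. For every fixed $\Delta\ge3$, Theorems 1 and 2 show that under rETH the optimal running time is $2^{\Theta(c)}$ times a polynomial.

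## 5 Discussion and Conclusion

**Limitations.** The lower bounds rest on complexity hypotheses. The hard instances have overlapping MinDCs, non-invertible relations, unbounded out-degree, and DC variables with polynomially many values. We do not settle the complexity for linear Gaussian models, bounded alphabets, pairwise disjoint MinDCs, or in-degree two. Theorem 1 is an oracle result and gives no finite-sample rate.

**Conclusion.** For bounded in-degree and under the conditions of [1], exact search can be confined to the deterministic cluster while still recovering the whole MEC. Under rETH it cannot in general be made subexponential in the size of that cluster, even when the only question concerns two noisy variables far from it.

## References

[1] L. Li, H. Dai, H. Al Ghothani, B. Huang, J. Zhang, S. Harel, I. Bentwich, G. Chen, and K. Zhang. On causal discovery in the presence of deterministic relations. *NeurIPS*, 2024.

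[2] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

[3] T. Claassen, J. Mooij, and T. Heskes. Learning sparse causal models is not NP-hard. *UAI*, 2013.

[4] D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 5, 2004.

[5] G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7, 2018.

[6] I. Ng, Y. Zheng, J. Zhang, and K. Zhang. Reliable causal discovery with improved exact search and weaker assumptions. *NeurIPS*, 2021.

[7] M. Koivisto and K. Sood. Exact Bayesian structure discovery in Bayesian networks. *JMLR*, 5, 2004.

[8] T. Silander and P. Myllymäki. A simple approach for finding the globally optimal Bayesian network structure. *UAI*, 2006.

[9] D. Geiger, T. Verma, and J. Pearl. Identifying independence in Bayesian networks. *Networks*, 20, 1990.

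[10] C. Glymour. Learning the structure of deterministic systems. In *Causal Learning: Psychology, Philosophy, and Computation*, 2007.

[11] W. Luo. Learning Bayesian networks in semi-deterministic systems. *Canadian AI*, 2006.

[12] J. Lemeire, S. Meganck, F. Cartella, and T. Liu. Conservative independence-based causal structure learning in absence of adjacency faithfulness. *IJAR*, 53, 2012.

[13] A. Mabrouk, C. Gonzales, K. Jabet-Chevalier, and E. Chojnacki. An efficient Bayesian network structure learning algorithm in the presence of deterministic relations. *ECAI*, 2014.

[14] Y. Yang, M. Nafea, A. Ghassami, and N. Kiyavash. Causal discovery in linear structural causal models with deterministic relations. *CLeaR*, 2022.

[15] D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical report, UCLA, 1992.

[16] E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. *KDD Workshop on Causal Discovery*, 2021.

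[17] R. Ganian and V. Korchemna. The complexity of Bayesian network learning: Revisiting the superstructure. *NeurIPS*, 2021.

[18] M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

[19] C. Beeri, M. Dowd, R. Fagin, and R. Statman. On the structure of Armstrong relations for functional dependencies. *JACM*, 31, 1984.

[20] C. Lucchesi and S. Osborn. Candidate keys for relations. *JCSS*, 17, 1978.

[21] S. Lauritzen, A. P. Dawid, B. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20, 1990.

[22] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

[23] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

[24] H. Spakowski and J. Vogel. $\Theta_2^p$-completeness: A classical approach for new results. *FSTTCS*, 2000.

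[25] K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

[26] C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi. The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. *JCSS*, 74, 2008.

[27] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63, 2001.

[28] R. Boppana, J. Håstad, and S. Zachos. Does co-NP have short interactive proofs? *Information Processing Letters*, 25, 1987.

# Appendix

## A1 Further Discussion

**Q1: Is any part of the graph still easy to learn?**

**A1:** Yes, the skeleton of the NDC. An NDC variable is never determined by other variables. By Assumptions 1 and 3, two NDC variables are therefore non-adjacent exactly when they are independent given some set of at most $\Delta$ other variables.

**Q2: What does Theorem 2 imply for DGES?**

**A2:** It does not contradict identifiability, since the hard edge is identifiable. It constrains the division of work between the phases. The argument for [1, Theorem 3] assigns the NDC to the greedy phase. If that task includes the directions of NDC edges in the CPDAG, no polynomial-time phase can perform it on all admissible models unless $\mathrm{NP}=\mathrm{RP}$. Small MinDCs alone do not remove this obstacle.

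## A2 Related Works

Our peeling step builds on the sink elimination of Dor and Tarsi [15] and on recursive elimination through Markov boundaries [16]. The subset recursion follows [7, 8]. The new elements are a sink test that stays sound under determinism, even on sets that are not ancestral, and the resulting reduction to one record per subset of the DC.

Other work restricts exact search through a superstructure [6, 17]. Under faithfulness, the number of tests can be exponential in the size of the largest undirected clique of the CPDAG [18]. All cliques in our hard instances have at most four vertices.

The lower bound borrows two ideas from database theory. The table of Lemma 7 is a weighted form of an Armstrong relation [19], and the link between smallest generating sets and vertex covers goes back to [20]. Conflicts between cheap parent sets and acyclicity also drive the reduction in [4]. Our construction additionally meets Assumptions 1–4 and moves the hardness to an edge outside the DC.

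## A3 Proofs

We use three standard facts.

- A DAG is Markov if and only if, in some (equivalently, every) topological order, each variable $v$ is independent of its predecessors $\mathrm{Pre}(v)$ given its parents. Every d-separation is then a conditional independence. Positivity is not needed [21].
- Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures [22].
- Equivalent DAGs are joined by covered edge reversals [23]. Each reversal swaps two in-degrees, so the maximum in-degree is constant on a MEC.

### A3.1 Proof of Theorem 1

**(i) The DC is detected correctly.**

Each round of Section 3.1 adds a MinDC to $C$. It contains a new variable, because either $X\notin C$ or $S_0\not\subseteq A$. Hence there are at most $c$ successful rounds, and each round costs $2^c d^{O(1)}$.

Suppose a MinDC $S_0\cup\{X\}$, with $S_0$ minimal for $X$, is not contained in the current $C$. Take $A=S_0\cap C$. The resulting set $S$ contains $S_0$ and so determines $X$. If $X\in C$, then $A\subsetneq S_0$, so $A$ does not determine $X$. Thus the procedure does not stop early.

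**(ii) Witnesses identify sinks.**

Assumptions 1 and 3 give the following fact.

> (F) Adjacent variables are dependent given every free set that excludes them. A free minimal separator of $a$ and $b$ d-separates them.

For the second sentence, some subset d-separates $a$ and $b$. That subset makes them independent, so by minimality it is the whole set.

Adding an NDC variable to a free set keeps it free, since such a variable lies in no MinDC. Also, the parents of any $v\in N$ form a free set in every DAG of the MEC. Otherwise some MinDC would have at most one member outside that parent set, contrary to Assumption 4.

Call $U$ *ancestral* if it is closed under taking parents in some DAG of the MEC. Call $v\in U$ *terminal* in $U$ if that DAG can be chosen so that $v$ has no child in $U$. In this case $U\setminus\{v\}$ is ancestral, and the parents of $v$ are its neighbors in $U$.

**Lemma 4.** *Let $v\in N$.*

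*(a) If $v$ is terminal in an ancestral set $U$, then its set of neighbors in $U$ is its unique witness in $U$.*

*(b) If $v$ has a witness in an arbitrary set $U$, then $v$ is terminal in every ancestral $U^*\subseteq U$ that contains it.*

*Proof.* (a) Work in a DAG showing that $v$ is terminal, and let $M=\mathrm{PA}(v)$. This set is free and has size at most $\Delta$. The Markov property gives (W1), and (F) gives (W2). A set containing $v$ cannot d-separate two parents of $v$, so (F) gives (W3).

In (W4), the set $S$ d-separates $w$ from $v$ by (F). An open path from $w$ to $y\in M\setminus S$ would either pass through $v$ or extend along $y\to v$. Both cases give an open path from $w$ to $v$. Hence $S$ d-separates $w$ from $y$, which proves (W4).

Any witness contains $M$, by (W1) and (F). An additional member would be independent of $v$ given $M$, violating (W2).

(b) Let $M$ be the witness. Work in a DAG of the MEC in which $U^*$ is closed under parents. By (W1) and (F), all neighbors of $v$ in $U^*$ lie in $M$.

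Consider $v\to y\leftarrow w$ in $U^*$, and suppose $w\notin M$. By (W1), $v$ and $w$ have a minimal separator $S\subseteq M$. It d-separates them, so $y\notin S$. Then (W4) gives $w\perp\!\!\!\perp y\mid S$, contrary to (F). Thus $M$ contains the Markov blanket of $v$ in the subgraph on $U^*$.

Next, every such $w$ is adjacent to $v$. Suppose not, and consider the subgraph on $v$, $w$ and their ancestors. There $v$ and $w$ have no common child. The Markov blanket of $v$ in this subgraph is therefore a subset of $M\setminus\{w\}$ that d-separates them. This violates (W2).

Finally, any two non-adjacent neighbors $a,b\in U^*$ of $v$ are both parents of $v$. Otherwise, name them so that $v\to b$ and $a$ is not a descendant of $b$. Then $a\perp\!\!\!\perp b\mid\mathrm{PA}(b)$, and $\mathrm{PA}(b)\subseteq M\cup\{v\}$. A minimal separator inside $\mathrm{PA}(b)$ d-separates $a$ and $b$, so it contains the non-collider $v$. This violates (W3).

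Now reverse all edges from $v$ to its children in $U^*$. The result is acyclic, as we can order $U^*\setminus\{v\}$ first, then $v$, then the rest. By the preceding two paragraphs, no v-structure is lost or created. The new DAG lies in the MEC and shows that $v$ is terminal in $U^*$. ∎

**(iii) One record per subset suffices.**

Let $e(U)$ be the number of edges of $\mathcal G$ inside $U$. Call a record or candidate *correct* if its remaining set $U$ is ancestral and it has assigned at most $e(V)-e(U)$ edges. By Lemma 4, peeling preserves correctness. So the record of $C$ is correct.

Suppose the record of $A$ is correct and its remaining set $U$ is nonempty. Choose a terminal $z\in U$. Since $U$ has been peeled, Lemma 4(a) gives $z\notin N$, so $z\in A$. The neighbors of $z$ in $U$ are an allowed choice of $M$ in Section 3.3. Deleting $z$ and peeling therefore gives a correct candidate for $A\setminus\{z\}$. Let $U^*$ be its remaining set.

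We claim that every candidate for $A\setminus\{z\}$ has a remaining set containing $U^*$. Follow the deletions that produced the candidate, starting from $V$, and suppose $v$ is the first member of $U^*$ deleted. The deleted DC variables all lie outside $U^*$. So $v\in N$, and $v$ had a witness in a superset of $U^*$. By Lemma 4(b) and then 4(a), it has a witness in $U^*$. This is impossible, because $U^*$ has been peeled.

The selection rule therefore keeps a candidate with remaining set $U^*$ and no more assigned edges than the correct candidate. So the record of $A\setminus\{z\}$ is correct.

By induction we reach a correct record with empty remaining set, which is the record of $\emptyset$. In the reverse order of deletion, each variable is independent of its predecessors given its assigned parents. The output is thus a Markov DAG with at most $e(V)$ edges, and Assumption 2 places it in the MEC.

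There are at most $c2^c$ candidates. Each needs $d^{O(\Delta)}$ time and queries, by trying all sets of size at most $\Delta$ at each deletion. ∎

### A3.2 Proof of Theorem 2 and Corollary 3

We reduce from the following *cover problem*. The input is an undirected graph $\Gamma$ and two vertices $p,q$. It is promised that $\Gamma$ has a unique minimum vertex cover, which contains exactly one of $p,q$. The task is to say which.

**Part I: From covers to rules.**

A *rule* $\{a,b\}\Rightarrow y$ has *body* $\{a,b\}$, *head* $y$ and *triple* $\{a,b,y\}$. Let $v$ be a vertex of $\Gamma$ with neighbors $u_1,\dots,u_k$. For each $j\in\{1,2\}$, create new elements $y^j_0,\dots,y^j_{k+1},s^j$, private to $v$, and the chain of rules
$$\{y^j_{i-1},u_i\}\Rightarrow y^j_i\quad(1\le i\le k),\qquad \{y^j_k,s^j\}\Rightarrow y^j_{k+1}.$$
Add the rule $\{y^1_{k+1},y^2_{k+1}\}\Rightarrow v$.

Let $W$ consist of the vertices of $\Gamma$ and all new elements, so $|W|$ is linear in the number of vertices and edges of $\Gamma$. Let $W_0$ be the set of all elements $y_0^j$ and $s^j$. These head no rule, and every other element heads exactly one. Write $\langle S\rangle$ for the closure of $S$ under the rules. Call $B\subseteq W$ a *seed* if $\langle B\rangle=W$.

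**Lemma 5.** *(a) Sets of size at most one are closed under the rules. The closure of a pair adds at most one element, and does so only if the pair is a body. The closure of three elements has size at most five.*

*(b) The minimum seeds are exactly the sets $W_0\cup X$ with $X$ a minimum vertex cover of $\Gamma$.*

*Proof.* (a) Arrange the triples belonging to $v$ in a line: the first chain, then the rule for $v$, then the second chain reversed. A new element is shared only by consecutive triples in a line. Consecutive triples share exactly one element, and triples two steps apart are disjoint. Each triple contains at most one vertex of $\Gamma$.

It follows that any two triples share at most one element. Also, three triples cannot meet pairwise in three distinct elements. Two of those elements would be new, so the triples would be consecutive and the outer two disjoint. Hence any two triples cover at least five elements, and any three cover at least seven. Starting from a pair, at most one rule can therefore add an element. Starting from three elements, at most two can.

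(b) Every seed contains $W_0$. Let $X$ be a set of vertices of $\Gamma$. If $X$ is a cover, each vertex outside $X$ can be derived from $W_0\cup X$, and then so can all chain elements. If $X$ misses an edge, neither endpoint can be derived before the other. So $W_0\cup X$ is a seed exactly when $X$ is a cover.

Suppose a seed contains chain elements of some $v$ outside $W_0$. Such elements affect the rest of the system only through $v$. If they occur in both chains, replace them all by $v$. If they occur in only one chain, delete them. In the latter case $v$ was either in the seed or, because of the other chain, derived after all its neighbors. In both cases all vertices of $\Gamma$ remain derivable, and hence so does $W$. The seed has become smaller, so it was not minimum. ∎

Under the promise, there is a unique minimum seed $B^*$, and it contains exactly one of $p,q$.

**Part II: The sparsest graphs on one cluster.**

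Let $Q=W\cup K$, where $K$ consists of three further elements that occur in no rule. Define
$$\mathcal F=\{Q\}\cup\{F\subseteq Q:\ \langle F\rangle=F,\ |F|\le5,\ K\not\subseteq F\}.$$
This family is closed under intersection and has $O(|Q|^5)$ members. Let $\overline S$ be its smallest member containing $S$. Then $\overline K=Q$, and $\overline S=Q$ whenever $|S|\ge6$. By Lemma 5(a),
$$\overline S=\langle S\rangle\qquad\text{if }|S|\le3\text{ and }S\ne K.\tag{1}$$

Call a DAG on $Q$ *valid* if it has a topological order in which every $v$ satisfies
$$v\in\overline{\mathrm{PA}(v)}\qquad\text{or}\qquad\mathrm{Pre}(v)\subseteq\overline{\mathrm{PA}(v)}.\tag{2}$$

**Lemma 6.** *A valid DAG has at least $m^*=2|Q|-3+|B^*|$ edges. Equality holds exactly for the DAGs of the following form. For some $t\in B^*$, the set $K\cup\{t\}$ comes first and is complete, in any order. Every other member of $B^*$ has parents $K$. Every member of $W\setminus B^*$ has the body of its rule as parents.*

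*Proof.* The listed graphs are acyclic because $B^*$ is a seed. They are valid and have $m^*$ edges.

Take any valid DAG with its order. By (1) and (2), the second vertex has one parent and every later vertex has at least two. So the first three vertices form a complete graph, and reordering them preserves validity and the number of edges. If they form a triple, put its head third.

Call a vertex *derived* if it heads a rule whose body precedes it, and *paid* otherwise. The paid vertices are $K$ together with a seed $B$. The first three paid vertices have at least $0$, $1$ and $2$ parents, and every derived vertex has at least two.

Every later paid vertex $v$ has at least three parents. Suppose it had two. The first alternative in (2) would make it derived. The second would put its predecessors, at least three of which are paid, inside the closure of a pair. They would then be the first three vertices and would form a triple with a paid head. The reordering excludes this.

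The number of edges is therefore at least
$$3+3|B|+2(|Q|-3-|B|)=2|Q|-3+|B|\ \ge\ m^*.$$

Suppose equality holds. Then $B=B^*$ and all the bounds above are tight, so no vertex has more than three parents. Let $k$ be the last member of $K$ in the order. By (1), $k\notin\overline{\mathrm{PA}(k)}$, so $\mathrm{Pre}(k)\subseteq\langle\mathrm{PA}(k)\rangle$. The other two members of $K$ are thus parents of $k$. With at most one further parent no rule applies, so $\mathrm{Pre}(k)=\mathrm{PA}(k)$.

Hence the first four vertices are $K\cup\{t\}$ for some $t\in W$. In particular, no reordering took place. All four are paid, so $t\in B^*$ and they form a complete graph.

Now let $v$ be a later vertex. If $\mathrm{PA}(v)=K$, tightness shows that $v$ is paid. Otherwise, by (1), $\overline{\mathrm{PA}(v)}=\langle\mathrm{PA}(v)\rangle$ does not contain $K$, so by (2) it contains $v$. If this $v$ were paid, all its predecessors in $W$ would lie in $\langle B^*\setminus\{v\}\rangle$, and so would $v$. Then $B^*\setminus\{v\}$ would be a smaller seed. Hence $v$ is derived, and its two parents are the body of its rule. ∎

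**Part III: The distribution.**

Take two copies $Q_1,Q_2$ of $Q$. Let $p_1$ be the copy of $p$ in $Q_1$, and let $p_2$ be the copy of $q$ in $Q_2$. Put $L=2r$. An outcome consists of two sets $F_1,F_2\in\mathcal F$ and signs $Z_1,\dots,Z_L\in\{-1,1\}$. The observed variables are the signs and, for each $v\in Q_j$,
$$X_v=\begin{cases}F_j,&v\notin F_j,\\ Q,&v\in F_j.\end{cases}$$
Thus $X_v$ is categorical, with values labeled by members of $\mathcal F$. We identify $v$ with $X_v$. Give each outcome probability proportional to
$$\Big(1+\frac{|X_{p_1}|}{2|Q|}Z_1\Big)\ \prod_{i=1}^{L-1}\Big(1+\frac{Z_iZ_{i+1}}2\Big)\ \Big(1+\frac{|X_{p_2}|}{2|Q|}Z_L\Big).\tag{3}$$
All these weights are positive. The table has $O(4^r|Q|^{10})$ rows and can be computed in polynomial time without knowing $B^*$.

Let $\Lambda$ be the undirected graph consisting of the cliques $Q_1,Q_2$ and the path $p_1,Z_1,\dots,Z_L,p_2$. For a set $S$ of variables, write $S_j=S\cap Q_j$.

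**Lemma 7.** *(a) $\mathrm{cl}(S)=S\cup\overline{S_1}\cup\overline{S_2}$.*

*(b) If distinct $X,Y\notin\mathrm{cl}(S)$ are connected in $\Lambda-\mathrm{cl}(S)$, then they are dependent given $S$.*

*Proof.* (a) Distinct $F,F'\in\mathcal F$ give $X_v$ the same value exactly when $v\in F\cap F'$. If they agree on $S_j$, then $F\cap F'\supseteq\overline{S_j}$, so they agree on $\overline{S_j}$. Conversely, the choices $\overline{S_j}$ and $Q$ agree on $S_j$ and disagree at every element outside $\overline{S_j}$. The claim follows because every combination of $F_1$, $F_2$ and signs has positive probability.

(b) Condition on the value of $S$ at which its cluster variables equal $Q$ and its signs equal $1$. This has positive probability, and it restricts $F_j$ to the members of $\mathcal F$ containing $\overline{S_j}$.

Let $I_j$ be the indicator of $F_j=\overline{S_j}$. For any $v\in Q_j\setminus\overline{S_j}$, we have $I_j=1$ exactly when $X_v=\overline{S_j}$. So $I_j$ is a conditionally non-constant function of $X_v$. If $X$ and $Y$ lie in the same cluster, they share this function and are dependent.

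Otherwise, replace each of $X,Y$ that lies in a cluster $Q_j$ by $I_j$. For such $j$, connectivity gives $p_j\notin\overline{S_j}$. Sum the corresponding end factor of (3) over the sets $F_j$ with a given value of $I_j$. This gives a $2\times2$ matrix, indexed by $I_j$ and the neighboring sign $z$, with rows
$$1+hz\qquad\text{and}\qquad \ell\,(1+h'z).$$
Here $h=|\overline{S_j}|/(2|Q|)$, the number of sets $F_j\supsetneq\overline{S_j}$ is $\ell\ge1$, and $h'$ is the average of $|X_{p_j}|/(2|Q|)$ over these sets. Each term in that average exceeds $h$, so the matrix is nonsingular. The matrix $(1+zz'/2)_{z,z'}$ is also nonsingular.

No sign between $X$ and $Y$ is conditioned on. Up to normalization, the joint probability matrix of the two binary variables is therefore a product of these nonsingular matrices and of positive diagonal matrices that account for the remaining factors. It has rank two, so the variables are dependent. ∎

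By Lemma 7(a), no single variable determines another, and any six variables of a cluster determine that cluster. So every MinDC has between three and seven variables. For each $t\in W$, both copies of $K\cup\{t\}$ are MinDCs containing no smaller MinDC. Hence the DC is $Q_1\cup Q_2$, the NDC consists of the signs, and $c=2|Q|$.

**Part IV: The assumptions hold, and the arrow reveals the cover.**

By symmetry, suppose $q\in B^*$ and $p\notin B^*$. Define $\mathcal G$ by placing an optimal DAG from Lemma 6 on each cluster, with $p_2$ first in $Q_2$, and adding
$$p_1\to Z_1\to\cdots\to Z_L\to p_2.\tag{4}$$
This DAG has in-degree at most three and $2m^*+L+1$ edges.

*Assumption 1.* By (3), the sequence $Q_1,p_1,Z_1,\dots,Z_L,p_2,Q_2$ is a Markov chain. Order $Q_1$ first, then the signs, then $Q_2$. The Markov chain gives the required independence for the signs and for $p_2$. It also gives it for the members of $K$ in $Q_2$, whose parents are all their predecessors in $Q_2$, including $p_2$. The first four vertices of $Q_1$ have all their predecessors as parents. Every other variable is a function of its parents. Thus $\mathcal G$ is Markov, and $\mathbb P$ is generated by a structural causal model on $\mathcal G$ with independent noises.

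*Assumption 3.* Suppose $X\perp\!\!\!\perp Y\mid S$ with $X,Y\notin\mathrm{cl}(S)$. By Lemma 7(b), some vertex of (4) lies strictly between them and belongs to $\mathrm{cl}(S)$. Every path from $X$ to $Y$ in $\mathcal G$ passes through this vertex as a non-collider. Indeed, the signs and $p_2$ have one parent each, and a path leaving $Q_1$ uses $p_1\to Z_1$. So $\mathrm{cl}(S)$ d-separates $X$ and $Y$.

*Assumption 2.* Let $\mathcal H$ be any Markov DAG, with a topological order. Given its parents, $v$ is independent of every function of its predecessors. Lemma 7(b) therefore gives:

> (∗) If $v\notin\mathrm{cl}(\mathrm{PA}(v))$, then $v$ is connected in $\Lambda-\mathrm{cl}(\mathrm{PA}(v))$ to no other member of $\mathrm{cl}(\mathrm{Pre}(v))$.

By (∗), the subgraph of $\mathcal H$ on each cluster is valid, and consecutive signs are adjacent.

There is also an edge between $Z_1$ and $Q_1$. If $p_1\in\mathrm{cl}(\mathrm{Pre}(Z_1))$, then (∗) gives $p_1\in\mathrm{cl}(\mathrm{PA}(Z_1))$, so $Z_1$ has a parent in $Q_1$. Otherwise, let $v$ be the first vertex with $p_1\in\mathrm{cl}(\mathrm{Pre}(v)\cup\{v\})$. It lies in $Q_1$ and follows $Z_1$. Neither $v$ nor $p_1$ lies in $\mathrm{cl}(\mathrm{Pre}(v))$, so (∗) forces $Z_1\in\mathrm{PA}(v)$. In the same way, there is an edge between $Z_L$ and $Q_2$.

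Thus $\mathcal H$ has at least $2m^*+L+1$ edges. Suppose it has exactly this many. Then both cluster subgraphs have the form in Lemma 6, and the other $L+1$ edges are cut edges. By Lemma 7(b), no two variables are marginally independent. So $\mathcal H$ has a single source, and every cut edge points away from it.

Let $a$ be the neighbor of $Z_1$ in $Q_1$. If $Z_1\to a$, all of $Q_1$ descends from $a$, so $a$ has no other parent. Whichever way the edge points, $a$ is therefore a non-collider on every path from $Z_1$ to $Q_1\setminus\{a\}$. If $a\ne p_1$, this gives $Z_1\perp\!\!\!\perp p_1\mid a$, contrary to Lemma 7(b). So $a=p_1$. Likewise, the neighbor of $Z_L$ in $Q_2$ is $p_2$.

The edge $Z_1\to p_1$ would make $p_1$ the source of the subgraph on $Q_1$. Lemma 6 rules this out, because $p\notin K\cup B^*$. Hence the source of $\mathcal H$ lies in $Q_1$, the path is directed as in (4), and $p_2$ comes first in $Q_2$.

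All such DAGs have the same skeleton. Their v-structures have colliders only in the copies of $W\setminus B^*$, whose parents are fixed. They are therefore Markov equivalent, which proves Assumption 2. Every DAG in the MEC is one of them, so all edges of (4) are directed in the CPDAG.

*Assumption 4.* Each sign has one parent and no undirected neighbor, while each MinDC has at least three members.

We have produced an instance of the restricted arrow problem with $c$ linear in the number of vertices and edges of $\Gamma$. Its answer is $Z_r\to Z_{r+1}$ if the cover contains $q$, and $Z_{r+1}\to Z_r$ if the cover contains $p$.

**Part V: Complexity consequences.**

*Membership in $\Theta_2^p$.* Whether a given DAG is Markov can be checked from the table in polynomial time. Binary search with $O(\log d)$ NP queries finds the least number of edges of a Markov DAG. One more query asks whether a Markov DAG of that size contains the queried edge in a specified direction. Under the promise, this gives the answer.

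*Hardness for $\Theta_2^p$.* We use two known results.

- Deciding whether the vertex cover number of $\Gamma_1$ is at most that of $\Gamma_2$ is $\Theta_2^p$-complete [24].
- Give the elements of an $m$-element set independent uniform weights from $\{1,\dots,100m\}$. Then any fixed nonempty family of subsets has a unique heaviest member with probability at least $0.99$ [25].

Pad $\Gamma_1,\Gamma_2$ with isolated vertices to equal order. The question becomes whether their independence numbers satisfy $\alpha_1\ge\alpha_2$. Add an isolated vertex $p$ to $\Gamma_1$ and an isolated vertex $q$ to $\Gamma_2$. Then join every vertex on one side to every vertex on the other. Let $m$ be the total number of vertices, and let $T=100m^2+1$.

Give $p$ base weight $T$, give $q$ base weight $0$, and give all other vertices base weight $2T$. Add independent uniform weights from $\{1,\dots,100m\}$. Every independent set lies on one side, and the largest base weights on the two sides are $(2\alpha_1+1)T$ and $2\alpha_2T$.

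The random weights total less than $T$, so every heaviest independent set has maximum base weight. It is therefore unique with probability at least $0.99$. All weights are positive, so it contains $p$ if $\alpha_1\ge\alpha_2$, and it contains $q$ otherwise.

Replace each vertex by as many mutually non-adjacent twins as its weight. Maximum independent sets of this graph correspond bijectively to heaviest independent sets of the weighted graph, and their complements are the minimum covers. Choose one twin of $p$ and one of $q$. With probability at least $0.99$, this is an instance of the cover problem whose answer decides the comparison. This proves part (i).

*The exponential bound.* We use two further results.

- Under rETH, there is $\delta'>0$ such that no bounded-error randomized algorithm decides, in time $O(2^{\delta'n})$, the satisfiability of 3-CNFs on $n$ variables with at most one satisfying assignment [26].
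- For each $\varepsilon>0$, a 3-CNF can be rewritten in time $2^{\varepsilon n}\mathrm{poly}(n)$ as an equivalent disjunction of at most $2^{\varepsilon n}$ 3-CNFs on the same variables, each with $O_\varepsilon(n)$ clauses [27].

Fix $\varepsilon=\delta'/3$ and rewrite the input formula. For each resulting formula, with $m$ clauses, build a graph as follows. Each variable gets two adjacent vertices, one for each truth value. Each clause gets a clique with one vertex for each of the at most seven satisfying assignments to its variables. Join each clause vertex to the truth values it contradicts.

This graph has $O(n)$ vertices and edges and is partitioned into $n+m$ cliques. Its independent sets of size $n+m$ correspond bijectively to satisfying assignments. If the formula has exactly one satisfying assignment, the two vertices of any variable give an instance of the cover problem. Its answer reveals the value of that variable. The corresponding arrow instance has $c\le\kappa n$ for a constant $\kappa$.

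Suppose the restricted problem could be solved in time $2^{\gamma c}$ times a polynomial, with $\gamma=\varepsilon/\kappa$. Amplify the success probability and impose the time bound on all inputs. Run the algorithm for every formula in the disjunction and every variable. Accept if one of the resulting assignments satisfies the input formula.

An unsatisfiable input is never accepted. If the input has exactly one solution, so does some formula in the disjunction, and this solution is found with high probability. The total time is $2^{2\delta'n/3}\mathrm{poly}(n)$, a contradiction. This proves part (ii).

*Corollary 3.* By part (i), a randomized polynomial-time algorithm would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. Polynomially checkable certificates would give a bounded-error randomized reduction from every coNP problem to a problem in NP. Then $\mathrm{coNP}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy [28]. ∎
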